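\documentclass[11pt]{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\def\R{\mathbb{R}}

\begin{document}

\title{\bf A Short Proof of the Critical Root Theorem\\
for Quadratic Degree Sequence Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In {\em quadratic degree sequence optimization}, a vertex of degree $d$ earns $d(d-a)$,
and one seeks a subgraph of a given graph with the largest total. Meunier and Onn proved
that the optimal value is convex and piecewise affine in $a$, with breaks at the
{\em critical roots} of the graph, and they described the optimal subgraphs on each piece.
We derive their whole theorem from one linear identity. As a supplement, we express the
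critical roots as edge loads, which can be computed in polynomial time.
\end{abstract}

\section{Introduction}
\label{introduction}

Fix a simple graph $H=(V,F)$ with $n$ vertices and $m\geq1$ edges. All subgraphs are
spanning, so $G\subseteq H$ stands for $G=(V,E)$ with $E\subseteq F$. The subgraph with no
edges is called $\emptyset$, and $d_v(G)$ is the number of edges of $G$ at the vertex $v$.
The subject of this note is the following problem.

\vskip.2cm\noindent{\bf Quadratic Degree Sequence Optimization.}
For a real number $a$, determine
$${\bf QDSO}:\quad f^*(H,a)\ :=\ \max_{G\subseteq H}f_a(G)\ ,\qquad\mbox{where}\quad
f_a(G)\ :=\ \sum_{v\in V}d_v(G)\,(d_v(G)-a)\ .$$
A subgraph attaining the maximum is called {\em $a$-optimal}.

\vskip.2cm
Sums of other functions of the degrees are optimized in \cite{AS,DLMO}.
Meunier and Onn \cite{MO} took up the quadratic case, and Onn \cite{Onn} later used
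submodularity to solve a class of problems containing it in strongly polynomial time.
To describe the dependence on $a$, the following notions were introduced in \cite{MO}.

\begin{definition}
\label{critical}
The number $a$ is a {\em critical root} of $H$ if the $a$-optimal subgraphs do not all
have the same number of edges. The number of critical roots is the {\em height} of $H$.
\end{definition}

\begin{example}
\label{running}
{\bf A clique with a tail} \cite[Example 1.4]{MO}.
Let $H$ consist of the complete graph on $\{1,2,3,4\}$ and the two further edges $45,56$.
As $a$ grows, the optimal subgraph is first $H$, then $H$ without $56$, and finally
$\emptyset$. The changes occur at the critical roots $2$ and $\frac{22}{7}$.
\end{example}

The main result of Meunier and Onn \cite[Theorem 4.2]{MO} says that the critical roots of
any graph cut the line into intervals, that a single subgraph is optimal throughout each
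interval, and that these intervals are the pieces of the convex piecewise affine function
$f^*(H,a)$. In Section \ref{affinity} we prove it in full, multiplicities included,
see Theorem \ref{main}. The original proof is already elementary. It builds an interval for
each number of edges and then shows that these intervals fit together. We instead write down
the common end points at the start, so that there is nothing to fit together. A sign check then
shows both that these points are in order and which subgraphs are optimal between them.

\vskip.2cm
The underlying facts about upper envelopes of lines are classical, and we claim only the
economy of the argument. They appear in the factorization of max-plus polynomials \cite{CM},
whose elementary proof in \cite{GM} first passes to an equivalent polynomial with normalized
coefficients. By the submodularity shown in \cite{Onn}, the theorem can also be reached through
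the lattices of optimal sets in the theory of principal partitions \cite{Fuj}. We need neither
normalization nor lattices. Closest to our treatment is \cite[Section 3]{DRT}, on linear
contracts, where the breakpoints of an envelope are shown to be the crossing points of
consecutive lines. Here that conclusion serves as the definition. The idea that comparisons
with neighbors imply all other comparisons is familiar from screening problems in economics,
see for instance \cite{MR}.

\vskip.2cm
Section \ref{loads} is a supplement and is not used in the proof. There we apply load
balancing \cite{Haj,DCS} to the line graph of $H$ and identify the critical roots with the
resulting loads, see Theorem \ref{load_theorem}. This makes the decomposition computable in
polynomial time, see Corollary \ref{polynomial}.

\section{Critical roots and piecewise affinity}
\label{affinity}

The statement refers to the problem of maximizing the sum of the squared degrees over
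subgraphs with a given number $e\in\{0,\dots,m\}$ of edges,
$${\bf SDS}_e:\quad s_e\ :=\ \max\Big\{\sum_{v\in V}d_v(G)^2\ :\
G\subseteq H\mbox{ has $e$ edges}\Big\}\ .$$
A subgraph with $e$ edges attaining $s_e$ is called {\em SDS$_e$-optimal}.

\begin{theorem}[Meunier and Onn]
\label{main}
There are an integer $1\leq t\leq m$, integers $m=e_0>\cdots>e_t=0$, and real numbers
$a_1\leq\cdots\leq a_t$ such that, with $a_0:=-\infty$ and $a_{t+1}:=\infty$, the intervals
$$C_i\ :=\ \{a\in\R\ :\ a_i\leq a\leq a_{i+1}\}\ ,\qquad i=0,\dots,t\ ,$$
have the following properties.
\begin{enumerate}
\item
If $a\in C_i$, then $f^*(H,a)=s_{e_i}-2e_ia$ and all SDS$_{e_i}$-optimal subgraphs are
$a$-optimal. Thus any one of them, $G_{e_i}$, is optimal throughout $C_i$, and
$G_{e_0}=H$, $G_{e_t}=\emptyset$.
\item
If $a$ is interior to $C_i$, then all $a$-optimal subgraphs have $e_i$ edges
and are SDS$_{e_i}$-optimal.
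\item
The critical roots of $H$ are exactly $a_1,\dots,a_t$, possibly listed with repetitions.
\item
The function $a\mapsto f^*(H,a)$ is convex and piecewise affine, with pieces $C_0,\dots,C_t$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $G$ has $e$ edges then its degrees add up to $2e$, so
\begin{equation}
\label{size}
f_a(G)\ \leq\ s_e-2ea\ ,\quad\mbox{with equality exactly when $G$ is SDS$_e$-optimal.}
\end{equation}
Let $e_0>\cdots>e_t$ be the numbers of edges of the subgraphs that are $a$-optimal for at
least one $a$. The graph $H$ is $0$-optimal, as it has the largest degrees, and $\emptyset$ is
$n$-optimal, as $f_n\leq0$. Hence $e_0=m$, $e_t=0$, and $1\leq t\leq m$.
Put $L_i(a):=s_{e_i}-2e_ia$. By \eqref{size} and the choice of the $e_i$, we have
$f^*(H,a)=\max_iL_i(a)$, and each $L_i$ attains this maximum for some $a$.

For $i=1,\dots,t$, define $a_i$ as the point where $L_{i-1}$ and $L_i$ cross, so that
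\begin{equation}
\label{identity}
L_i(a)-L_{i-1}(a)\ =\ 2(e_{i-1}-e_i)\,(a-a_i)\ .
\end{equation}
This difference has the sign of $a-a_i$. We claim that, for $i=0,\dots,t$,
\begin{equation}
\label{peak}
L_i(a)=f^*(H,a)\quad\Longleftrightarrow\quad a_i\leq a\leq a_{i+1}\ .
\end{equation}
If $L_i(a)$ is the maximum, then it is at least $L_{i-1}(a)$ when $i>0$ and at least
$L_{i+1}(a)$ when $i<t$, so \eqref{identity} gives $a_i\leq a\leq a_{i+1}$.
Since every $i$ has such an $a$, this also proves $a_1\leq\cdots\leq a_t$.
Conversely, if $a_i\leq a\leq a_{i+1}$, then $a_j\leq a$ for all $j\leq i$ and $a\leq a_j$
for all $j>i$, so \eqref{identity} gives
$$L_0(a)\ \leq\ \cdots\ \leq\ L_i(a)\ \geq\ \cdots\ \geq\ L_t(a)\ .$$
This proves \eqref{peak}, and with it part 4, since a maximum of affine functions is convex.

By \eqref{size} and \eqref{peak}, {\em a subgraph is $a$-optimal if and only if it is
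SDS$_{e_i}$-optimal for some $i$ with $a\in C_i$}. Part 1 follows. So does part 2,
since an interior point of $C_i$ lies in no other $C_j$, and so does part 3,
since the points lying in $C_i$ for more than one $i$ are exactly $a_1,\dots,a_t$.
\end{proof}

The bound \eqref{size} and the list $e_0,\dots,e_t$ are those of \cite{MO}, so the roots are
repeated exactly as they are there. Deleting the intervals that consist of one point leaves
$h+1$ intervals, where $h$ is the height, and $1\leq h\leq m$.

\vskip.2cm
The two proofs differ in what comes after \eqref{size}. In \cite{MO}, piecewise affinity is
quoted as a general property of maxima of affine functions. Each $e$ is then compared with all
other numbers of edges, which produces an interval $[l_e,u_e]$ whose ends are a supremum and an
infimum of difference quotients. Three further steps show that the nonempty intervals cover
$\R$, that their interiors are disjoint, and, by the monotonicity of the slopes of a convex
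function, that they come in the right order. Only then are their ends identified with one
another. Above, the quoted property, the quantities $l_e,u_e$, and the three steps are all
replaced by reading the sign in \eqref{identity} once in each direction.

\vskip.3cm\noindent
{\bf Example \ref{running} continued.}
The numbers of edges that occur are $8,7,0$, with lines $L_0(a)=48-16a$, $L_1(a)=44-14a$,
$L_2(a)=0$. The identity \eqref{identity} displays the two roots:
$$L_1(a)-L_0(a)\ =\ 2(a-2)\ ,\qquad L_2(a)-L_1(a)\ =\ 14\left(a-\tfrac{22}{7}\right)\ .$$

\section{Edge loads and computing the critical roots}
\label{loads}

The algorithm of \cite{MO} for the critical roots starts from all the numbers $s_e$, which are
NP-hard to compute \cite{AS}. They can be avoided by using the balanced loads of Hajek
\cite{Haj}. Danisch, Chan, and Sozio \cite{DCS} obtain from such loads the density
decomposition of Tatti and Gionis \cite{TG}, and what follows is their method applied to the
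line graph of $H$.

\vskip.2cm
Write $p\sim q$ when $p,q\in F$ are distinct edges with a common end. A {\em splitting}
divides one unit between the members of each such pair, giving $w_{pq}\geq0$ to $p$ and
$w_{qp}\geq0$ to $q$, with $w_{pq}+w_{qp}=1$. The {\em load} of the edge $p$ is
$$\rho(p)\ :=\ 1+\sum_{q\sim p}w_{pq}\ .$$
The splitting is {\em balanced} if $w_{pq}=0$ whenever $p\sim q$ and $\rho(p)>\rho(q)$.
By compactness some splitting minimizes $\sum_p\rho(p)^2$. Every minimizer is balanced,
since otherwise moving a small amount from an offending $w_{pq}$ to $w_{qp}$ would lower the sum.

\begin{theorem}
\label{load_theorem}
The critical roots of $H$ are the distinct loads of any balanced splitting. For all $a$,
the subgraph with edge set $\{p\in F:\rho(p)>a\}$ is $a$-optimal, and
$$f^*(H,a)\ =\ 2\sum_{p\in F}\max\{\rho(p)-a,\,0\}\ .$$
If $a$ is not a critical root, then there is no other $a$-optimal subgraph.
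\end{theorem}

\begin{proof}
Let $G=(V,E)\subseteq H$. The number of adjacent pairs of edges within $E$ is
$\sum_v\binom{d_v(G)}{2}$, and each such pair gives its whole unit to members of $E$. Hence
\begin{align*}
\tfrac12 f_a(G)\ &=\ (1-a)|E|+\sum_{v\in V}\binom{d_v(G)}{2}\\
&=\ \sum_{p\in E}(\rho(p)-a)\ -\sum_{p\in E,\ q\in F\setminus E,\ p\sim q}w_{pq}
\ \ \leq\ \ \sum_{p\in F}\max\{\rho(p)-a,\,0\}\ .
\end{align*}
Equality forces $\{p:\rho(p)>a\}\subseteq E\subseteq\{p:\rho(p)\geq a\}$. It does hold when
$E$ is either of these two sets, because balance then makes every subtracted $w_{pq}$ zero.
The two sets have different sizes if $a$ is a load, and they coincide otherwise.
\end{proof}

\noindent
{\bf Example \ref{running} continued.}
Let $A:=\{12,13,23\}$ and $B:=\{14,24,34\}$. Split the pairs inside $A$ and inside $B$ evenly.
From each adjacent pair with one edge in $A$ and one in $B$, give $\frac47$ to the edge in $A$.
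Give $45$ a share of $\frac57$ from each of its pairs with $B$, and give $56$ the whole unit of
its only pair. Then $56$ has load $2$ and the other seven edges have load $\frac{22}{7}$.
This splitting is balanced, so $f^*(H,a)=2\max\{2-a,0\}+14\max\{\frac{22}{7}-a,0\}$.

\begin{corollary}
\label{polynomial}
Given $H$, one can compute in polynomial time its distinct critical roots, the function
$f^*(H,\cdot)$, and an optimal subgraph for each of the intervals into which the roots cut $\R$.
\end{corollary}

\begin{proof}
An exact minimizer of a convex quadratic function with rational coefficients, over a nonempty
polytope given by rational linear inequalities, can be found in polynomial time \cite{KTK}.
Apply this to $\sum_p\rho(p)^2$, which has fewer than $m^2$ variables $w_{pq}$,
and use Theorem \ref{load_theorem}.
\end{proof}

The corollary can also be obtained by running the parametric method of Eisner and
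Severance \cite{ES} with the algorithm of \cite{Onn}. It shows that recognizing critical roots,
which \cite[Section 4]{MO} expected to be NP-complete, is a problem in P.

\end{document}
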